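# Number and shape of the diagrams of high-order correlation functions in GOE and GUE random quantum systems

Claude

*Autonomous unpublished manuscript*

*Abstract:* In a random quantum system with a GOE or GUE perturbation, the mean $2n$-time correlation function is a sum over those partitions of $2n$ matrix indices that survive the Gaussian average. Jain and Gaspard collected these diagrams into polynomials, which they listed for the GOE up to order eight. Here, the diagrams are counted for $n\to\infty$. An asymptotic counterpart of the di Bruno formula is proved for the logarithm of each coefficient, provided that there are at most $n/2$ clusters of indices and that none exceeds a small multiple of $\sqrt n$. The total number of diagrams is shown to be the number of Wick terms times $\exp[-(c+o(1))(n\ln n)^{2/3}]$, with $c=3^{2/3}/2$ for the GOE and $c=3^{1/3}/2$ for the GUE. Its logarithm is determined up to $O(n^{1/3}\ln^{4/3}n)$. A diagram drawn uniformly at random has of the order of $(n^2/\ln n)^{1/3}$ clusters, whose sizes are asymptotically Gaussian. The numbers of clusters of fixed sizes $j$ converge to independent Poisson variables, with means $4^{-j}\binom{2j}{j}$ for the GOE and $1$ for the GUE.

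## I. INTRODUCTION

The response of a quantum system at order $2n-1$ is governed by the $2n$-time correlation functions of the operator $V$ coupling it to the external field. Jain and Gaspard [1] have studied these functions when the Hamiltonian and $V$ are independent random matrices. In the energy eigenbasis, the mean correlation function is a sum over $2n$ indices, weighted by the average of the cyclic product $V_{i_1i_2}\cdots V_{i_{2n}i_1}$. The patterns of coincidence among the indices are enumerated by the Bell polynomials, whose coefficients are given by the di Bruno formula. However, most patterns have zero average. The remaining ones define the polynomials $\mathcal R_{2n}$ of Ref. [1]. The coefficients listed there at orders $4$, $6$, $8$ add up to $8$, $50$, $433$, against the Bell numbers $15$, $203$, $4140$.

This paper addresses the question raised by these lists: *how many diagrams survive at high order, and what does a typical one look like?* For the orthogonal ($\nu=1$) and unitary ($\nu=2$) Gaussian ensembles, we find that their number is

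$$
R_n=\Big(\frac{4n}{\nu e}\Big)^{n}\exp\Big\{-[c_\nu+o(1)]\,(n\ln n)^{2/3}\Big\},\qquad c_1=\frac{3^{2/3}}2,\quad c_2=\frac{3^{1/3}}2 . \tag{1}
$$

Up to a constant, the first factor is the number of terms generated by the Wick lemma. Grouping these terms into diagrams thus saves no more than a stretched exponential. We derive Eq. (1), in a sharper form, from an estimate of the individual coefficients of $\mathcal R_{2n}$.

The diagrams are the even closed walks of Wigner's moment method [2], called double-even in the unitary case [3]. The bounds on their numbers in Refs. [3–6] are designed for walks that are close to trees, and these turn out to be a negligible minority. Exact formulas are known when each diagram is counted with its Wick multiplicity [7–9]. They give upper bounds that exceed the first factor of Eq. (1), and they select other diagrams: the GUE weighted count is concentrated near $\sqrt{2n}$ clusters. Counting without multiplicities is related instead to the moments of $N\times N$ matrices of random signs or phases. Spectral large deviations of sign matrices are known on the scales corresponding to $n\propto N$ [10] and $n\propto N^2$ [11], whereas our problem lies near $n\approx N^{3/2}$. We are not aware of earlier asymptotics for $R_n$ or for the shape of a typical diagram. The use of Eulerian tours below follows Lass and Bernardi [8,9], and the treatment of multiple edges adapts methods for counting graphs with given degrees [12–14].

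Section II defines the diagrams and relates them to random pairings. The coefficients of the polynomials are estimated in Sec. III and summed in Sec. IV. Section V describes a typical diagram, and Sec. VI concludes. Three technical estimates are proved in the appendices.

*Notations.* Throughout, $\nu\in\{1,2\}$, with $\mathbb F=\mathbb R$ or $\mathbb C$ respectively. Expectations are denoted $\mathbb E$, and $x_+=\max(x,0)$. The letter $C$ denotes absolute constants that may change from line to line. The operator norm is $\|\cdot\|$, and $\|v\|_\infty=\max_i|v_i|$.

## II. DIAGRAMS AND THEIR POLYNOMIALS

### A. Definition

Consider a closed walk $(i_1,\dots,i_{2n})$, with $i_{2n+1}=i_1$. We call it *admissible* if the Gaussian average of $V_{i_1i_2}\cdots V_{i_{2n}i_1}$ is not zero. In both ensembles, every loop $i\to i$ must then occur an even number of times. For $i\ne j$, the numbers of steps $i\to j$ and $j\to i$ must have an even sum in the GOE, and must be equal in the GUE. These conditions are also sufficient.

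A *diagram* is the partition of $\{1,\dots,2n\}$ into the clusters of equal indices of an admissible walk. The clusters are the vertices of the diagram. Let $m_j$ be the number of clusters of size $j$, so that $\sum_j jm_j=2n$, and let $k=\sum_jm_j$. If $r(\mathbf m)$ diagrams have the type $\mathbf m=(m_1,m_2,\dots)$, then

$$
\mathcal R_{2n}=\sum_{\mathbf m}r(\mathbf m)\prod_j\xi_j^{m_j},\qquad R_n=\sum_{\mathbf m}r(\mathbf m). \tag{2}
$$

For $\nu=1$, these are the polynomials of Ref. [1]. For instance, $\mathcal R_4=\xi_4+4\xi_1\xi_3+\xi_2^2+2\xi_1^2\xi_2$ (the second term is misprinted there).

We introduce the number $W_n$ of Wick terms and a sequence $a_j$ by

$$
W_n=\frac{(2n)!}{\nu^n\,n!}\sim\sqrt2\,\Big(\frac{4n}{\nu e}\Big)^n,\qquad \sum_{j\ge0}a_jx^j=(1-x)^{-\nu/2}. \tag{3}
$$

Thus $a_j=4^{-j}\binom{2j}{j}$ in the GOE and $a_j=1$ in the GUE. The ratio $\rho(\mathbf m)$ is defined by

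$$
r(\mathbf m)=W_n\,\rho(\mathbf m)\prod_j\frac{a_j^{m_j}}{m_j!}. \tag{4}
$$

### B. Reduction to random pairings

List the cluster sizes of the type $\mathbf m$ as $d_1,\dots,d_k$. There are $r(\mathbf m)\prod_jm_j!$ admissible walks on $\{1,\dots,k\}$ that visit each $i$ exactly $d_i$ times. Such a walk traverses each pair $e=\{i,j\}$, with $i=j$ allowed, an even number $2\mu_e$ of times. The multiplicities $\mu_e$ define a multigraph $G$ with $n$ edges and degrees $d_i$. Let $\ell=\sum_i\mu_{ii}$ be its number of loops.

These multigraphs are generated by the pairing model [12]. Place $2n$ points in $k$ cells of sizes $d_i$, draw a uniform perfect matching $M$ of the points, and contract each cell to a vertex. The probability of obtaining $G$ is

$$
\mathbb P(G)=\frac{\prod_id_i!}{(2n-1)!!\;2^{\ell}\prod_e\mu_e!}. \tag{5}
$$

To recover the walks from $G$, we double each edge and regard all half-edges as distinguishable. For $\nu=1$, a *transition system* is a pairing of the $2d_i$ half-edges at every vertex. For $\nu=2$, the two copies of an edge are given opposite directions, and a transition system pairs the incoming with the outgoing half-edges at every vertex. A transition system splits the edges into circuits. Let $t(G)$ be the fraction of systems that give a single circuit.

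A single circuit has $2n$ starting points and, for $\nu=1$, two directions. We then forget the labels of parallel edges and, for $\nu=1$, the directions of the $2\ell$ loops. The number of admissible walks with multigraph $G$ is therefore

$$
\frac{4n\,t(G)\prod_i(2d_i-1)!!}{4^{\ell}\prod_e(2\mu_e)!}\quad(\nu=1),\qquad
\frac{2n\,t(G)\prod_id_i!}{\prod_{i<j}(\mu_{ij}!)^2\prod_i(2\mu_{ii})!}\quad(\nu=2).
$$

Comparing with Eq. (5) and using $(2\mu)!=2^\mu\mu!\,(2\mu-1)!!$, we obtain the exact formula

$$
\rho(\mathbf m)=\frac{4n}{\nu}\,\mathbb E\,[\,t(G)\,\omega(G)\,], \tag{6}
$$

where

$$
\omega=2^{-\ell}\prod_e\frac1{(2\mu_e-1)!!}\quad(\nu=1),\qquad
\omega=\prod_{i<j}\frac1{\mu_{ij}!}\prod_i\frac1{(2\mu_{ii}-1)!!}\quad(\nu=2).
$$

The weight $\omega$ penalises multiple edges. Set

$$
\sigma=\frac{\nu}{\nu+2},\qquad Y=\sum_e(\mu_e-1)_+,\qquad Y^*=\sum_e\binom{\mu_e}{2}. \tag{7}
$$

A pair of distinct vertices with multiplicity $\mu$ contributes the factor $\prod_{l=0}^{\mu-1}(1+2l/\nu)^{-1}$ to $\omega$. This factor lies between $\sigma^{\binom\mu2}$ and $\sigma^{(\mu-1)_+}$. Loops of the same multiplicity contribute no more. Hence $\omega\le\sigma^Y$ always, and $\omega\ge\sigma^{Y^*}$ if $\ell=0$.

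### C. The fraction of single circuits

Let $\tau(G)$ be the number of spanning trees. For loopless $G$, we claim that

$$
t(G)\ge \frac{\tau(G)}{\prod_id_i}. \tag{8}
$$

We may assume that $G$ is connected. Take any orientation of the doubled graph with $d_i$ incoming and $d_i$ outgoing edges at each vertex $i$. It is compatible with $\prod_id_i!$ transition systems. By the BEST and matrix-tree theorems [15], exactly $\det L\,\prod_i(d_i-1)!$ of them give a single circuit, where $L$ is the directed Laplacian with the row and column of one vertex deleted.

The symmetric part of $L$ is the reduced Laplacian $L_0$ of $G$, which is positive definite with determinant $\tau(G)$. The matrix $A=L_0^{-1/2}(L-L_0)L_0^{-1/2}$ is real antisymmetric, so that $\det(1+A)\ge1$. This gives $\det L\ge\tau(G)$, which is a case of the Ostrowski–Taussky inequality, and proves Eq. (8) for $\nu=2$.

For $\nu=1$, we sum over all such orientations, as in the classical argument for counting them (see Ref. [16]). A system with $c$ circuits is compatible with $2^c$ orientations. Twice the number of single-circuit systems is thus at least $[\tau(G)/\prod_id_i]\sum_{\rm systems}2^c$. Since $2^c\ge2$, Eq. (8) follows.

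Together with $t\le1$, these results give

$$
\frac{\mathbb E\big[\tau(G)\,1_{\ell=0}\,\sigma^{Y^*}\big]}{\prod_id_i}\;\le\;\frac{\nu}{4n}\,\rho(\mathbf m)\;\le\;\mathbb E\,\sigma^Y. \tag{9}
$$

## III. THE COEFFICIENTS OF THE POLYNOMIALS

### A. An asymptotic di Bruno formula

Write $S=\sum_id_i^2=\sum_jj^2m_j$ and $D=\max_id_i$. Appendix A shows that, for any $B\ge D$,

$$
\ln\mathbb E\,\sigma^Y\le-\frac{S^2}{8(\nu+2)n^2}+C\Big(B+\frac{B^4}{n}\Big). \tag{10}
$$

Appendix B provides an absolute constant $c_0>0$ such that, for $k\le n/2$ and $D\le c_0\sqrt n$,

$$
\frac{\mathbb E\big[\tau(G)\,1_{\ell=0}\,\sigma^{Y^*}\big]}{\prod_id_i}\ge\frac1{2n}\exp\Big[-\frac{S^2}{8(\nu+2)n^2}-C\Big(D+\frac{k^2+D^4}{n}\Big)\Big]. \tag{11}
$$

Since $kD\ge2n$, the quantity $(k^2+D^4)/n$ is at least $4D$ and at least $n^{1/3}$. It therefore absorbs the terms $D$ and $\ln n$, and Eq. (9) yields the following result.

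**Theorem 1.** *Uniformly over the types with $k\le n/2$ clusters and largest cluster $D\le c_0\sqrt n$,*

$$
r(\mathbf m)=W_n\prod_j\frac{a_j^{m_j}}{m_j!}\;\exp\Bigg[-\frac{\big(\sum_jj^2m_j\big)^2}{8(\nu+2)\,n^2}+O\Big(\frac{k^2+D^4}{n}\Big)\Bigg]. \tag{12}
$$

For comparison, the corresponding coefficient of the Bell polynomial is $(2n)!\prod_j[(j!)^{m_j}m_j!]^{-1}$. Besides changing the weight of each cluster, the Gaussian selection rule introduces an interaction among the clusters.

### B. An upper bound for every type

To sum the coefficients, we also need to control types with large clusters. Fix an integer $B\ge1$. Split each cell with $d>B$ points into $\lfloor d/B\rfloor$ cells of size $B$ and possibly one smaller cell. The quantity $n-Y$ is the number of pairs $e$ with $\mu_e>0$, so splitting cannot increase $Y$. We may thus apply Eq. (10) to the split cells. Because $B^2\lfloor d/B\rfloor\ge dB/2$, every type satisfies

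$$
\ln\rho(\mathbf m)\le-\frac{S_B^2}{8(\nu+2)n^2}+C\Big(B+\frac{B^4}n+\ln n\Big), \tag{13}
$$

where $S_B=\sum_j\psi(j)m_j$, with $\psi(j)=j^2$ for $j\le B$ and $\psi(j)=jB/2$ for $j>B$.

## IV. THE TOTAL NUMBER OF DIAGRAMS

### A. The saddle point

Introducing parameters conjugate to $\sum_jjm_j$ and $\sum_jj^2m_j$ leads to the strictly convex function

$$
F(s,q)=\sum_{j\ge1}a_j\,e^{sj-qj^2}-2ns+2(\nu+2)n^2q^2,\qquad s\in\mathbb R,\ q>0. \tag{14}
$$

Let $\Omega_n=\inf F$. We set $s=2b/\delta$ and $q=b/\delta^2$, so that the terms of the series become

$$
\lambda_j=a_j\exp\big[b-b\,(j/\delta-1)^2\big]. \tag{15}
$$

Write $\delta=y\delta_0$ with $\delta_0=[2(\nu+2)nb]^{1/3}$, and consider the rectangle $\frac1{10}\ln n\le b\le\ln n$, $\frac12\le y\le2$. Uniformly on this rectangle,

$$
\Sigma_l\equiv\sum_{j\ge1}j^l\lambda_j=\frac{\delta^{\,l+\nu/2}\,e^b}{\Gamma(\nu/2)}\sqrt{\frac\pi b}\;\big[1+O(1/b)\big],\qquad l=0,1,2. \tag{16}
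$$

Indeed, $a_j=j^{\nu/2-1}[1+O(1/j)]/\Gamma(\nu/2)$. The terms with $|j/\delta-1|>\frac12$ contribute $O(\delta^{l+\nu/2}e^{3b/4})$. The others form a Riemann sum with relative error $O(\sqrt b/\delta)$, and the integral is evaluated by Laplace's method.

The conditions $\partial_sF=\partial_qF=0$ read

$$
\Sigma_1=2n,\qquad \Sigma_2=4(\nu+2)n^2q=2n\,\delta_0^3/\delta^2. \tag{17}
$$

They are equivalent to the vanishing of the two functions

$$
\ln\frac{\Sigma_1}{2n}=b-\frac{4-\nu}{6}\ln n+O(\ln\ln n),\qquad
\ln\frac{\delta^2\,\Sigma_2}{\delta_0^3\,\Sigma_1}=3\ln y+O(1/b).
$$

For large $n$, the first has opposite signs on the two sides of the rectangle with fixed $b$, and the second on the two sides with fixed $y$. By the Poincaré–Miranda theorem, they have a common zero. By convexity, this zero is the unique minimiser of $F$. *From now on, all the parameters, including $\lambda_j$, take their values at this minimiser.* They satisfy

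$$
b=\frac{4-\nu}6\ln n+O(\ln\ln n),\qquad y=1+O(1/b),\qquad \Sigma_0=\frac{2n}{\delta_0}\big[1+O(1/b)\big]. \tag{18}
$$

Now $F=\Sigma_0+(nb/\delta_0)(y^{-4}-4y^{-1})$, and $y^{-4}-4y^{-1}=-3+O((y-1)^2)$. Consequently,

$$
\Omega_n=-\frac{3nb}{\delta_0}\Big[1-\frac2{3b}+O(b^{-2})\Big]=-\frac{3\,[n(b-1)]^{2/3}}{(2\nu+4)^{1/3}}\,\big[1+O(b^{-2})\big]. \tag{19}
$$

In the GOE, Eq. (16) gives $\Sigma_1=\sqrt{6n}\,e^b[1+O(1/b)]$, whence $b=\frac12\ln(2n/3)+O(1/b)$.

### B. Summation over the types

Let $B=\lceil20\,\delta\rceil$ and $\varepsilon_n=n^{1/3}(\ln n)^{4/3}$. Both $B\ln n$ and $B^4/n$ are $O(\varepsilon_n)$.

Put $\lambda_j'=a_je^{sj-q\psi(j)}$. For $j\le B$ we have $\lambda'_j=\lambda_j$, while for $j>B$ we have $\lambda_j\le\lambda_j'\le e^{-8bj/\delta}$. Thus $\sum_{j>B}j^2\lambda_j'\le1$ for large $n$. Denote by $\Pi$ the law of independent Poisson variables $m_j$ with means $\lambda_j'$. For any type, we complete the square using Eq. (17) and find

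$$
\prod_j\frac{a_j^{m_j}}{m_j!}\,\exp\Big[-\frac{S_B^2}{8(\nu+2)n^2}\Big]
=\Pi(\mathbf m)\,\exp\Big[\Omega_n-\frac{(S_B-\Sigma_2)^2}{8(\nu+2)n^2}+O(1)\Big]. \tag{20}
$$

With Eq. (13), this gives

$$
r(\mathbf m)\le W_n\,e^{\Omega_n+C\varepsilon_n}\,\Pi(\mathbf m)\qquad\text{for every type }\mathbf m. \tag{21}
$$

Summing over the types, we get $R_n\le W_ne^{\Omega_n+C\varepsilon_n}$.

A single type suffices for the opposite bound. Start from $m_j=\lfloor\lambda_j\rfloor$ for $j\le B$ and $m_j=0$ for $j>B$. A Poisson variable of mean at most $2n$ takes its modal value with probability at least $1/(8n+2)$, by Markov's inequality. This starting vector therefore has $\Pi$-probability at least $e^{-CB\ln n}$.

By Eq. (17), the deficit $2n-\sum_jjm_j$ lies between $0$ and $B^2$. We fill it with at most $B$ clusters of size $B$ and at most one smaller cluster. Each addition multiplies $\Pi$ by $\lambda_j/(m_j+1)$, which is at least $n^{-C}$ by Eq. (15). The resulting type has

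$$
\Pi(\mathbf m)\ge e^{-C\varepsilon_n},\qquad S-\Sigma_2=O(B^3)=O(n\ln n),\qquad k=O(n^{2/3}),\qquad D\le B .
$$

Theorem 1 applies to it, and Eq. (20) gives $r(\mathbf m)\ge W_ne^{\Omega_n-C\varepsilon_n}$. Combining the two bounds with Eq. (19), we have proved the following statement, which contains Eq. (1).

**Theorem 2.** *For $n\to\infty$, the number of diagrams is*

$$
R_n=\frac{(2n)!}{\nu^n\,n!}\,\exp\big[\Omega_n+O(n^{1/3}\ln^{4/3}n)\big], \tag{22}
$$

*where $\Omega_n$ is the minimum of the function (14). Explicitly,*

$$
\Omega_n=\begin{cases}
-\dfrac12\Big(3n\ln\dfrac{2n}{3e^2}\Big)^{2/3}\Big[1+O\Big(\dfrac1{\ln^2n}\Big)\Big]&\text{(GOE)},\\[4mm]
-\dfrac{3^{1/3}}2\,(n\ln n)^{2/3}\Big[1+O\Big(\dfrac{\ln\ln n}{\ln n}\Big)\Big]&\text{(GUE)}.
\end{cases} \tag{23}
$$

The exponent $2/3$ has a simple interpretation. With few vertices, many links are repeated and many Wick terms collapse onto the same diagram, at a cost of order $n^2/k^2$ in the exponent. With many vertices, the factorials in Eq. (12) lead to a cost of order $k\ln n$. The two costs balance when $k^3$ is of order $n^2/\ln n$.

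## V. SHAPE OF A TYPICAL DIAGRAM

In this section, a diagram is drawn uniformly among the $R_n$ possible ones, so that the $m_j$ are random variables.

### A. The bulk of the clusters

By Eqs. (21) and (22), the probability of any type is at most $e^{C\varepsilon_n}\Pi(\mathbf m)$. For $0<h\le1$, a Poisson variable $m$ of mean $\lambda$ satisfies $\mathbb E\,e^{h|m-\lambda|}\le2e^{\lambda h^2}$. We use this for $j\le B$, and $\sum_{j>B}\lambda_j'\le1$ for the other sizes. For the uniform diagram, this gives

$$
\mathbb E\exp\Big(h\sum_j|m_j-\lambda_j|\Big)\le2^B\exp\big(C\varepsilon_n+h^2\Sigma_0\big).
$$

We take $h=\sqrt{\varepsilon_n/\Sigma_0}$ and note that $\varepsilon_n\Sigma_0=O(n\ln n)$. Markov's inequality then gives Eq. (24) below.

Since $\sqrt{n\ln n}=o(\Sigma_0)$, it follows that $k/\Sigma_0\to1$ and that the histogram $m_j/k$ approaches $\lambda_j/\Sigma_0$ in total variation, both in probability. The estimates leading to Eq. (16) show that $\sqrt{2b}\,(j/\delta-1)$ is asymptotically standard normal under the weights $\lambda_j/\Sigma_0$. Finally, Eq. (18) determines $\delta$ with a relative error $O(\ln\ln n/\ln n)$, which is negligible with respect to $b^{-1/2}$. We arrive at the following description.

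**Theorem 3.** *For large $n$, with probability at least $1-e^{-\varepsilon_n}$,*

$$
\sum_{j\ge1}|m_j-\lambda_j|\le C\sqrt{n\ln n}. \tag{24}
$$

*Set $\bar d=\big[\tfrac13(\nu+2)(4-\nu)\,n\ln n\big]^{1/3}$. For $n\to\infty$, the ratio of $k$ to $2n/\bar d$ tends to $1$ in probability. The empirical distribution of*

$$
\sqrt{\tfrac13(4-\nu)\ln n}\;\Big(\frac{d_i}{\bar d}-1\Big),\qquad i=1,\dots,k,
$$

*converges weakly, in probability, to the standard normal law.*

A typical GOE diagram thus has about $[8n^2/(3\ln n)]^{1/3}$ clusters. Their sizes are spread around $(3n\ln n)^{1/3}$ with the relative width $1/\sqrt{\ln n}$.

### B. The small clusters

The bound (24) is too coarse to detect the clusters of bounded size. They obey the following limit law.

**Theorem 4.** *For every fixed $J$ and $n\to\infty$, the numbers $m_1,\dots,m_J$ converge in distribution, and with all their joint moments, to independent Poisson variables of means $a_1,\dots,a_J$.*

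For the proof, we return to matrices. Let $X_N$ be an $N\times N$ Hermitian matrix with independent entries on and above the diagonal. The diagonal entries are uniform signs, and the others are uniform on $\{z\in\mathbb F:|z|=1\}$. The product of the entries along a closed walk has mean $1$ if the walk is admissible and mean $0$ otherwise. A diagram with $k$ clusters has $N(N-1)\cdots(N-k+1)$ labellings. As in Dobiński's formula for the Bell numbers, we get

$$
R_n=\frac1e\sum_{N\ge0}\frac{\mathbb E\operatorname{tr}X_N^{2n}}{N!}. \tag{25}
$$

Hence the weight $\operatorname{tr}X_N^{2n}/(eR_nN!)$ defines a probability $\mathbb Q$ on the pairs $(N,X_N)$. Under $\mathbb Q$, the size $N$ is distributed as $k$ plus an independent Poisson variable of mean $1$.

Let $\Lambda=2\sqrt{n/\nu}$. We call an $N\times N$ matrix $X$ *$\eta$-spiked* if $N\le n^{3/4}$ and if there are a sign and a unit vector $v\in\mathbb F^N$ with

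$$
\|v\|_\infty\le\eta,\qquad \|\pm X-\Lambda\,vv^*\|\le\eta\Lambda .
$$

Appendix C shows that, for $\eta=n^{-1/20}$,

$$
\mathbb Q(X_N\text{ is not }\eta\text{-spiked})\to0\quad\text{faster than any power of }n. \tag{26}
$$

Fix an integer $p\ge1$ and $x_1,\dots,x_p\in[0,1)$, on which the implied constants may now depend. Let $X$ be the upper left $N\times N$ block of $X_{N+p}$. With $\Delta=\operatorname{diag}(1,\dots,1,\sqrt{x_1},\dots,\sqrt{x_p})$, define

$$
Z=\Delta X_{N+p}\Delta,\qquad g_n(x)=\frac1{eR_n}\sum_{N\ge0}\frac{\mathbb E\operatorname{tr}Z^{2n}}{N!}. \tag{27}
$$

Each visit to the index $N+\alpha$ carries the factor $x_\alpha$, so $g_n$ is a polynomial with nonnegative coefficients. By the count leading to Eq. (25), the coefficient of $x_1^{j_1}\cdots x_p^{j_p}$, with all $j_\alpha\ge1$, is the mean number of ordered $p$-tuples of distinct clusters of sizes $j_1,\dots,j_p$. These means are the joint factorial moments of the $m_j$.

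*Matrices without a spike.* If $X_{N+p}$ is $\eta$-spiked, then $X$ is $2\eta$-spiked for large $n$, because deleting $p$ coordinates of $v$ lowers its squared norm by at most $p\eta^2$. Moreover, $\operatorname{tr}Z^{2n}\le\operatorname{tr}X_{N+p}^{2n}$ since $\|\Delta\|\le1$, and $1/N!\le(N+p)^p/(N+p)!$. The blocks $X$ that are not $2\eta$-spiked therefore contribute to $g_n$ at most

$$
\mathbb E_{\mathbb Q}\big[N^p;\ X_N\text{ is not }\eta\text{-spiked}\big].
$$

This tends to zero by Eq. (26) and the Cauchy–Schwarz inequality, as $\mathbb E_{\mathbb Q}N^{2p}=O(n^{2p})$.

*Matrices with a spike.* Let $X$ be $2\eta$-spiked, with the plus sign without loss of generality. It has one eigenvalue $\chi=\Lambda[1+O(\eta)]$, and all the others are $O(\eta\Lambda)$. The unit eigenvector $\varphi$ obeys $\chi\varphi=\Lambda(v^*\varphi)v+O(\eta\Lambda)$ in Euclidean norm, so that $\|\varphi\|_\infty=O(\eta)$.

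Since $\|Z-X\oplus0\|\le\sqrt{2p(N+p)}=O(\eta\Lambda)$, the matrix $Z$ also has one eigenvalue $\chi'=\Lambda[1+O(\eta)]$, the others being $O(\eta\Lambda)$. Extending $\varphi$ by zeros, we have $Z\varphi=\chi\varphi+\gamma$. The vector $\gamma$ is supported on the last $p$ coordinates, where

$$
\gamma_{N+\alpha}=\sqrt{x_\alpha}\,\zeta_\alpha,\qquad \zeta_\alpha=\sum_{i\le N}(X_{N+p})_{N+\alpha,i}\,\varphi_i .
$$

The compression $Z'$ of $Z$ to $\varphi^\perp$ has norm $O(\eta\Lambda)$. The Schur complement formula gives

$$
\chi'-\chi=\gamma^*(\chi'-Z')^{-1}\gamma=[1+O(\eta)]\,|\gamma|^2/\Lambda .
$$

We have $|\gamma|^2/\Lambda^2\le pN/\Lambda^2=O(\eta)$ and $2n/\Lambda^2=\nu/2$. The small eigenvalues change each trace by a relative amount at most $(N+p)[O(\eta)]^{2n}$. Therefore, uniformly,

$$
\frac{\operatorname{tr}Z^{2n}}{\operatorname{tr}X^{2n}}=[1+o(1)]\exp\Big\{[1+O(\eta)]\,\frac\nu2\sum_\alpha x_\alpha|\zeta_\alpha|^2\Big\}. \tag{28}
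$$

Given $X$, the $\zeta_\alpha$ are independent. Along any sequence of $2\eta$-spiked matrices, they converge to real or circular complex Gaussians with $\mathbb E|\zeta|^2=1$, by Lindeberg's theorem. Furthermore, $\mathbb E\,e^{\operatorname{Re}(\bar z\zeta_\alpha)}\le e^{|z|^2/(2\nu)}$ for $z\in\mathbb F$, by Eq. (C1). Averaging this inequality over a Gaussian $z$ gives

$$
\mathbb E\,e^{\nu x|\zeta_\alpha|^2/2}\le(1-x)^{-\nu/2}\qquad\text{for all }0\le x<1,
$$

with equality for the Gaussian limit. The ratio (28) is thus uniformly integrable, and its conditional mean tends to $\prod_\alpha(1-x_\alpha)^{-\nu/2}$ uniformly in $X$.

Adding the two contributions, we find

$$
g_n(x)\to\prod_{\alpha=1}^p(1-x_\alpha)^{-\nu/2}\qquad\text{on }[0,1)^p. \tag{29}
$$

Having nonnegative coefficients, the $g_n$ are locally bounded in the unit polydisc, so their coefficients converge by Vitali's theorem. The joint factorial moments thus tend to $a_{j_1}\cdots a_{j_p}$. These are the factorial moments of the announced Poisson variables, which proves Theorem 4.

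As an application, consider the clusters of size one. The two neighbours of such a cluster along the walk carry equal indices, and erasing this excursion leaves an arbitrary diagram of order $2n-2$. Hence $\mathbb E\,m_1=2nR_{n-1}/R_n$ for $n\ge2$. The polynomial $\mathcal R_8$ of Ref. [1] does contain $400=8\times50$ such clusters in total. Theorem 4 now gives the ratio law $R_n/R_{n-1}\sim4n/\nu$.

## VI. CONCLUSION AND PERSPECTIVES

We have counted the diagrams that contribute to high-order correlation functions in the orthogonal and unitary Gaussian ensembles. In Sec. III, the coefficients with $k\le n/2$ and $D\le c_0\sqrt n$ were expressed as a product of di Bruno type with a quadratic interaction, up to a controlled error in the exponent. In Sec. IV, their sum was shown to fall short of the number of Wick terms by a stretched exponential. On the logarithmic scale, it is the square root of the Bell number. In Sec. V, the cluster sizes of a typical diagram were found to be Gaussian in the bulk, and the numbers of small clusters to be Poissonian, with means generated by $(1-x)^{-\nu/2}$.

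These results concern the number of terms in the diagrammatic expansion. The value of each term also depends on the dimension, the temperature, and the times, and the most numerous diagrams need not give the largest contribution.

Several questions remain open. Equation (22) does not give $R_n$ up to a factor $1+o(1)$. That would require finer estimates of $t(G)$ and of the multiple edges, which should also determine the fluctuations of the number of vertices. We have not treated the symplectic ensemble, where Wick terms of opposite signs may cancel within a diagram.

## Appendix A: Upper bound by switching

We prove Eq. (10) with a switching of the kind used by McKay and Wormald [13], followed by a differential inequality as in the proof of Janson's inequality [17].

Write $\bar x$ for the partner of a point $x$ in the matching $M$. A *fork* is an ordered pair $(x,x')$ of distinct points of one cell. There are $S-2n\le2nB$ forks. A fork is *clean* if $x,\bar x,\bar x'$ lie in three different cells. At most $4\sum_i\mu_{ii}d_i\le8n+4BY$ forks have a point on a loop. At most $\sum_{i\ne j}\mu_{ij}(\mu_{ij}-1)\le2BY$ other forks fail to be clean.

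An ordered pair of forks $(x,x')$, $(y,y')$ is *switchable* if both are clean and if each of the four couples

$$
(x,y),\qquad(\bar x,\bar y),\qquad(\bar x',\bar y'),\qquad(\bar x,\bar y')
$$

lies in two distinct cells that are not adjacent in $G$. At most $2nB(B+1)\le4nB^2$ ordered couples of points lie in equal or adjacent cells. Each of the four couples determines one point of each fork, leaving at most $B^2$ choices for the other two. The number of switchable pairs is therefore at least

$$
(S-2n)^2-4nB(8n+6BY)-16nB^4\;\ge\;S^2-C\,(n^2B+nB^4+nB^2Y). \tag{A1}
$$

For a switchable pair, the four partners lie outside the cells of $x$ and $y$, so the eight points are distinct. Let $M'$ be obtained from $M$ by the replacement

$$
x\bar x,\ x'\bar x',\ y\bar y,\ y'\bar y'\quad\longrightarrow\quad xy,\ x'y',\ \bar x\bar y,\ \bar x'\bar y'.
$$

The cells of $x$ and $y$ are now joined by exactly two edges. The other two new edges join cells that were not adjacent. They are not parallel to each other, since the cell of $\bar x$ differs from those of $\bar x'$ and $\bar y'$. Hence $Y(M')\le Y(M)+1$.

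Conversely, given $M'$, there are at most $4Y(M')$ choices for $(x,x',y,y')$ and $4n^2$ choices for $(\bar x,\bar x')$, and these determine $M$. Set $f(z)=\mathbb E\,z^Y$ for $0<z\le1$. Summing $z^{Y(M)+1}\le z^{Y(M')}$ over all the switchings and using Eq. (A1), we get

$$
\big[S^2-C(n^2B+nB^4)\big]f(z)-CnB^2f'(z)\le16n^2f'(z).
$$

Because $S\le2nB$, this implies

$$
\frac{f'(z)}{f(z)}\ge\frac{S^2}{16n^2}-C\Big(B+\frac{B^4}n\Big). \tag{A2}
$$

Integrating from $z=\sigma$ to $z=1$, with $f(1)=1$ and $1-\sigma=2/(\nu+2)$, gives Eq. (10).

## Appendix B: Lower bound by the local lemma

Assume $k\le n/2$ and $D\le c_0\sqrt n$. For small $c_0$, these conditions imply that $n$ is large and $k\ge2$.

*Spanning trees.* The number $\tau(G)$ counts the subsets $T\subset M$ of $k-1$ pairs that join the cells into a tree. There are $(k-2)!/\prod_i(t_i-1)!$ labelled trees with degrees $t_i$, and each is realised by $\prod_id_i!/(d_i-t_i)!$ sets of pairs. Summing over the degrees by Vandermonde's identity, the number of possible sets $T$ is $(k-2)!\binom{2n-k}{k-2}\prod_id_i$. Each is contained in $M$ with probability at least $(2n)^{1-k}$, so that

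$$
\frac1{\prod_id_i}\sum_T\mathbb P(T\subset M)\ge\frac{(2n-2k)^{k-2}}{(2n)^{k-1}}\ge\frac{e^{-2k^2/n}}{2n}. \tag{B1}
$$

It remains to bound $\mathbb E[1_{\ell=0}\,\sigma^{Y^*}\mid T\subset M]$ from below. Under this condition, the other $P=2n-2k+2\ge n$ points are matched uniformly.

*The local lemma.* We use the following result of Lu and Székely (Ref. [14], Lemma 1 and Theorem 3). Consider a uniform perfect matching of an even number of points, and a family of nonempty partial matchings $A$, each contained in it with probability $p_A$. Two members are in conflict if their union is not a matching. Suppose that numbers $x_A\in[0,1)$ satisfy

$$
p_A\le x_A\prod_{A'\text{ in conflict with }A}(1-x_{A'}). \tag{B2}
$$

Then, with probability at least $\prod_A(1-x_A)$, the perfect matching contains no member of the family.

We consider two kinds of partial matchings of the $P$ remaining points.

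1. A single pair inside one cell, or between two cells adjacent in $T$. Its probability is $p_1=1/(P-1)$. There are at most $nD$ pairs inside cells, and at most $2nD$ between adjacent cells, as seen by rooting the tree. Each point belongs to at most $2D^2$ of these pairs.
2. Two disjoint pairs joining the same two distinct cells. The probability is $p_2=1/[(P-1)(P-3)]$. There are at most $\sum_{i<j}d_i^2d_j^2/2\le S^2/4$ of them. Each point belongs to at most $DS\le2nD^2$.

Conflicting members share a point, so the members in conflict with a given one have total probability at most $C_1D^2/n$, for an absolute constant $C_1$. Put $\kappa=4C_1D^2/n$ and choose $c_0$ so that $\kappa\le1$. Then $x_A=(1+\kappa)p_A$ satisfies Eq. (B2) for any subfamily, because $(1+\kappa)[1-(1+\kappa)\kappa/4]\ge1$.

We keep every member of the first kind, and keep each member of the second kind independently with probability $1-\sigma$. If $M$ contains no member of the first kind, then $\ell=0$ and $M$ contains exactly $Y^*$ members of the second kind. None of these is kept with probability $\sigma^{Y^*}$. Applying the local lemma to each subfamily and averaging, we obtain

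$$
\mathbb E\big[1_{\ell=0}\,\sigma^{Y^*}\mid T\subset M\big]\ge\big[1-(1+\kappa)p_1\big]^{3nD}\,\big[1-(1-\sigma)(1+\kappa)p_2\big]^{S^2/4}.
$$

Since $p_2=[1+O(k/n)]/(4n^2)$ and $S\le2nD$, the logarithm of the right-hand side is

$$
-\frac{(1-\sigma)S^2}{16n^2}+O\Big(D+\frac{kD^2+D^4}{n}\Big).
$$

With Eq. (B1) and $2kD^2\le k^2+D^4$, this proves Eq. (11).

## Appendix C: The spike of the weighted matrices

We prove Eq. (26). By Theorem 3, $\mathbb Q(N>n^{3/4})$ decays faster than any power of $n$. We may thus assume $1\le N\le n^{3/4}$.

The inequalities $\cosh x\le e^{x^2/2}$ and $I_0(x)\le e^{x^2/4}$, where $I_0$ is the modified Bessel function, give

$$
\mathbb E\,e^{\operatorname{Re}(\bar zX_{ij})}\le e^{|z|^2/(2\nu)}\quad(i\ne j),\qquad
\mathbb E\,e^{\operatorname{tr}AX}\le e^{\operatorname{tr}A^2/\nu}, \tag{C1}
$$

for $z\in\mathbb F$ and Hermitian $A$ over $\mathbb F$. This is the sharp sub-Gaussian property exploited by Guionnet and Husson [10].

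Let $\mathcal N$ be a $1/(4n)$-net of the unit sphere of $\mathbb F^N$, with $|\mathcal N|\le(9n)^{\nu N}=e^{O(n^{3/4}\ln n)}$. Every Hermitian $H$ over $\mathbb F$ satisfies $\max_{v\in\mathcal N}|v^*Hv|\ge(1-\frac1{2n})\|H\|$. In particular, $\operatorname{tr}X^{2n}\le4N\max_{v\in\mathcal N}|v^*Xv|^{2n}$.

Set $\theta=\sqrt{\nu n}=2n/\Lambda$. For $x\ge0$, we have $x^{2n}\le\Lambda^{2n}e^{\theta x-2n}$. Let $\mathcal U$ be the event that $X$ is not $\eta$-spiked. Using the symmetry $X\to-X$, we find

$$
\mathbb E\big[\operatorname{tr}X^{2n};\,\mathcal U\big]\le8N\Lambda^{2n}e^{-2n}\sum_{v\in\mathcal N}\mathbb E\big[e^{\theta v^*Xv};\,\mathcal U\big]. \tag{C2}
$$

Suppose first that $\|v\|_\infty>\eta$. The diagonal part of $v^*Xv$ is at most $1$, and Eq. (C1) applied to the off-diagonal part gives

$$
\mathbb E\,e^{\theta v^*Xv}\le\exp\Big[\theta+n\Big(1-\sum_i|v_i|^4\Big)\Big]\le e^{\,n+\theta-n\eta^4}.
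$$

Suppose next that $\|v\|_\infty\le\eta$. On $\mathcal U$, we have $\|X-\Lambda vv^*\|>\eta\Lambda$. Some $u\in\mathcal N$ thus satisfies $|\Xi_u|>\eta\Lambda/2$, where $\Xi_u=u^*Xu-\Lambda|u^*v|^2$. Since $\Lambda=2\theta/\nu$, Eq. (C1) with $A=\theta vv^*+h\,uu^*$ gives

$$
\mathbb E\,e^{\theta v^*Xv+h\Xi_u}\le e^{\,n+h^2/\nu}.
$$

Taking $h=\pm\eta\theta/2$ and summing over $u$, we get $\mathbb E[e^{\theta v^*Xv};\mathcal U]\le2|\mathcal N|\,e^{\,n-n\eta^2/4}$.

For $\eta=n^{-1/20}$, the right-hand side of Eq. (C2) is therefore at most

$$
\Big(\frac{4n}{\nu e}\Big)^n\exp\big[-n^{4/5}+O(n^{3/4}\ln n)\big].
$$

Summing with the weights $1/(eR_nN!)$ and using Theorem 2 gives a total of at most $\exp(-n^{4/5}/2)$ for large $n$. This establishes Eq. (26).
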